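# Linear Imprecise Bandits: Minimax Regret on Every Outcome Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear imprecise bandit (Kosoy, 2024), an unknown hypothesis confines the mean outcome of each arm to an affine slice of a convex body $\mathcal D$, and an adversary controls everything else. The known regret bounds diverge when a slice approaches tangency with $\mathcal D$. We determine the minimax regret with no transversality assumption, for every body of dimension at least two. Let $\chi(t)$ be the length of the longest chord that leaves a supporting hyperplane of $\mathcal D$ at slope at most $t$. Up to logarithmic factors, the minimax regret over $N$ rounds is $N\chi(RD_Z/\sqrt N)$, where $D_Z$ is the dimension of the hypothesis class and $R$ is its condition number.

Consequently, all linear imprecise bandits over $\mathcal D$ are learnable if and only if $\mathcal D$ is strictly convex. The rate is $\sqrt N$ on Euclidean balls and $N^{1-1/(2p-2)}$ on $p$-norm balls with $p\ge2$, while one fixed bandit with three outcomes has linear regret. When $D_Z\gtrsim\ln N$ and $R$ exceeds an absolute constant, we also determine how much a transversality assumption helps. A single deterministic algorithm attains all the upper bounds. It extends to reinforcement learning without resets, with no dependence on the numbers of states, actions or constraints.

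## 1 Notation

$\mathcal Y$ is a finite-dimensional real vector space and $\mu$ is a nonzero linear functional on it. The *outcome space* $\mathcal D$ is a compact convex set with affine hull $\mu^{-1}(1)$. We assume $\dim\mathcal D\ge2$ throughout. $\Delta\mathcal D$ is the set of probability measures on $\mathcal D$.

The unit ball of $\mathcal Y$ is the absolute convex hull of $\mathcal D$. Its intersection with $\ker\mu$ is $\frac12(\mathcal D-\mathcal D)$, so $\mathcal D$ has diameter 2.

We identify $\mathcal Y^\star$ with the affine functions on $\mathcal D$. The dual norm and Lipschitz constant of such a function are

$$\|\ell\|=\max_{\mathcal D}|\ell|,\qquad \operatorname{Lip}(\ell)=\tfrac12\Big(\max_{\mathcal D}\ell-\min_{\mathcal D}\ell\Big).$$

If $\ell$ vanishes somewhere on $\mathcal D$, then

$$\operatorname{Lip}(\ell)\le\|\ell\|\le2\operatorname{Lip}(\ell).\tag{1}$$

We call $\ell$ a *unit* function when $\operatorname{Lip}(\ell)=1$. By the Hahn–Banach theorem, for any $y,z\in\mathcal D$ some unit function $u$ satisfies $u(y)-u(z)=\|y-z\|$.

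$O$ and $\Omega$ hide absolute constants, which in particular do not depend on $\mathcal D$ or its dimension. $\tilde O$ and $\tilde\Theta$ also hide powers of $\ln 2N$.

## 2 Background

### 2.1 Linear Imprecise Bandits

The model comes from [1]. It has a compact set of arms $\mathcal A$, a compact set of hypotheses $\mathcal H$ in a vector space $\mathcal Z$ of dimension $D_Z$, and a vector space $\mathcal W$ of dimension $D_W$.

The agent knows linear maps $F_{x\theta}:\mathcal Y\to\mathcal W$ that depend continuously on $x\in\mathcal A$ and linearly on $\theta\in\mathcal Z$. For $\theta\in\mathcal H$, the map $F_{x\theta}$ is onto and its kernel $K_\theta(x)$ meets $\mathcal D$. The corresponding credal set is

$$\kappa_\theta(x):=\{\zeta\in\Delta\mathcal D\mid \mathrm E_{y\sim\zeta}[y]\in K_\theta(x)\}.$$

The agent also knows a continuous reward $r(x,y)$, convex and 1-Lipschitz in $y$. We put $C:=\sup r-\inf r$.

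On round $n=1,\dots,N$, the agent picks $x_n$. Nature sees the whole history, including $x_n$, and picks a distribution in $\kappa_{\theta^*}(x_n)$, where $\theta^*$ is the true hypothesis. The agent observes a sample $y_n$ from that distribution. The maximin value and the regret of an agent policy $\varphi$ are

$$V_\theta:=\sup_x\min_{\zeta\in\kappa_\theta(x)}\mathrm E_\zeta[r(x,y)],\qquad \mathrm{ERg}_\theta(\varphi;N):=NV_\theta-\inf_{\text{nature}}\mathrm E\sum_{n=1}^N r(x_n,y_n).$$

### 2.2 Parameters and Known Bounds

Equip $\mathcal W$ with the norm $\|w\|:=\sup_{x,\theta}\min\{\|y\|: F_{x\theta}y=w\}$. The *condition number* is $R:=\sup_{x,\theta}\|F_{x\theta}\|\ge1$. Both suprema range over $\mathcal A\times\mathcal H$.

Every $\alpha\in\mathcal W^\star$ satisfies $\|\alpha\|\le\|\alpha F_{x\theta}\|\le R\|\alpha\|$. Hence

$$\|\alpha F_{x\theta'}\|\le R\,\|\alpha F_{x\theta}\|\qquad\text{for all }\theta,\theta'\in\mathcal H.\tag{2}$$

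When $\mathcal W=\mathbb R$, each $F_{x\theta}$ is an affine function, and $R$ is the ratio of the largest of their dual norms to the smallest.

For a subspace $K$ meeting $\mathcal D$, let $K^\flat:=K\cap\mu^{-1}(1)$. Its *sine* is

$$\inf_{p\in K^\flat\setminus\mathcal D}\frac{\operatorname{dist}(p,\mathcal D)}{\operatorname{dist}(p,K\cap\mathcal D)},$$

taken to be 1 if $K^\flat$ is a point. The parameter $S\in[0,1]$ is the infimum of the sines of all $K_\theta(x)$.

Kosoy [1, Theorem 6.1] proves a regret bound whose leading term is $RS^{-1}D_Z^2D_W^{5/6}\sqrt N$, up to logarithms. For finite outcome sets, Appel and Kosoy [2] improve this to $RS^{-1}D_Z\sqrt{D_WN}$. Three separate examples in [1, Section 7] show that the coefficient of $\sqrt N$ must grow at least like $D_Z$, like $R^{1/3}$, and like $S^{-\beta}$ for every $\beta<\frac12$.

## 3 Motivation

Nothing in the model forces $S$ to be positive. The class of all hyperplanes that meet a Euclidean ball already has $S=0$, and then the bounds above say nothing. The example in [1] showing that $S$ matters uses a particular cone, and its exponent approaches 1 only as the dimension grows. It does not tell us whether tangency can make a fixed problem unlearnable, or whether it does any harm on other outcome spaces.

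Two informal examples indicate what to expect.

**Example 3.1.** Let $\mathcal D$ be the unit disk. Moving a tangent line inward by $\epsilon$ creates a chord of length about $\sqrt\epsilon$. An error of $N^{-1/2}$ in the constraint therefore seems to cost $N^{-1/4}$ per round. However, a distribution on the disk whose mean has depth $\epsilon$ has variance at most $2\epsilon$. Near the boundary, the noise shrinks at the same rate as the sensitivity grows. The regret turns out to be of order $\sqrt N$.

**Example 3.2.** A $p$-norm ball with $p>2$ has chords of length $d$ at depth about $d^p$. Nature can randomize between the two ends of such a chord. If a constraint crosses the chord transversally, nature can absorb an offset of size $d^p$ by changing the odds by only $d^{p-1}$. The agent needs $d^{-2(p-1)}$ rounds to notice this. On an arm whose constraint is nearly tangent, the same offset is worth reward $d$. This suggests regret $N^{1-1/(2p-2)}$.

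Our main result turns these calculations into a law for all convex bodies. Put $\tau:=\min(1,RD_Z/\sqrt N)$. With no assumption on the sine, and for all $D_Z\ge8$ and $R\ge2$, the minimax regret is

$$\tilde\Theta\big(N\chi(\tau)\big).\tag{3}$$

If the sine is at least $S$, it is

$$\tilde\Theta\left(N\tau\Big(1+\frac{\chi(\tau)}{S+\tau}\Big)\right).\tag{4}$$

The upper bound in (4) holds for all parameter values, and the lower bound holds in the range given in Theorem 7.2. The upper bound in (3) does not need the reward to be convex.

These results settle two questions from [1, Section 9]: $D_W$ is unnecessary, and the gap between upper and lower bounds closes up to logarithms. The same proof addresses a third question there, which asks for reinforcement learning bounds in terms of dimension parameters.

### Related Work

The closest works are [1, 2] and that of Kosoy and Pathak [3]. The last gives a polynomial-time algorithm for a subclass with Euclidean balls and linear rewards, and its regret still depends polynomially on $S^{-1}$. Decision-estimation coefficients [2, 4] give bounds for very general robust models, but have to be evaluated separately for each class. The reinforcement learning bounds in [2, 5, 6] concern tabular models.

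Our algorithm uses several existing ideas. Optimistic cycles appear in [1]. An ellipsoid built from block averages, and a penalized version of the value, appear in [3]. Switching only when a determinant doubles comes from [7]. Testing only the functional relevant to the current value resembles value-targeted regression [8]. Variance-aware confidence sets are studied in [9], and our concentration lemma uses the predictable-centering argument of [10]. The step specific to this paper is Lemma B.2. It shows that nature cannot make a Lagrange multiplier noisy without giving up Lagrangian slack.

Curvature of the *decision* set is known to help in online learning [11]. Here the arm set is arbitrary and the relevant curvature belongs to the outcomes. Proposition 4.1(b) is an analogue, for bodies that need not be symmetric, of a result of Figiel [12]. The search problem in our lower bounds is related to the burn-in phase of ridge bandits [13], and we analyze it with a local mixture bound in the style of [14].

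---

Section 4 defines $\chi$ and the extension to decision processes. Section 5 describes the algorithm. Sections 6 and 7 state the upper and lower bounds, and Section 8 applies them. The proofs are in the appendices.

## 4 Setting

### 4.1 The Grazing Modulus

**Definition 4.1.** For $t\ge0$, the *grazing modulus* $\chi(t)$ is the maximum of $\|y-z\|$ over $y,z\in\mathcal D$ and unit functions $\ell$ such that

$$\ell(z)=\min_{\mathcal D}\ell=0,\qquad \ell(y)\le t\|y-z\|.$$

The function $\chi$ is nondecreasing and equals 2 for $t\ge1$. By compactness, the maximum is attained and $\chi(t)\to\chi(0)$ as $t\to0$. Moreover, $\chi(0)=0$ exactly when every supporting hyperplane touches $\mathcal D$ at a single point, that is, when $\mathcal D$ is *strictly convex*.

**Proposition 4.1.** *For $0<t\le t'\le1$:*

(a) $\chi(t)\ge t/4$.

(b) $\chi(t')\le32\,(t'/t)\,\chi(t)$.

The proof is in Appendix A. We write

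$$\Psi_S(t):=t\Big(1+\frac{\chi(t)}{S+t}\Big).$$

For $0<t\le t'\le1$, Proposition 4.1 gives

$$\chi(t)\le\Psi_0(t)\le5\chi(t),\qquad \Psi_S(t')\le32\,(t'/t)^2\,\Psi_S(t).\tag{5}$$

### 4.2 Minimax Regret

Fix $\mathcal D$. Consider all linear imprecise bandits over $\mathcal D$ with $C\le2$, hypothesis dimension at most $D_Z$, condition number at most $R$, and sine at least $S$. The arm set and $D_W$ are unrestricted. Define

$$\mathrm{Rg}^*(D_Z,R,S;N):=\sup_{\text{bandit}}\ \inf_\varphi\ \sup_{\theta\in\mathcal H}\mathrm{ERg}_\theta(\varphi;N).$$

Agent policies may be randomized. Taking $S=0$ imposes no condition on the sine.

### 4.3 Linear Imprecise Decision Processes

We prove the upper bound in a more general model. Let $\mathcal X$ be a countable set of states, and let $x=(s,a)$ now denote a state-action pair.

The maps $F_{x\theta}$, the credal sets and the parameters are defined as before. We drop compactness and continuity in $x$, and assume directly that $R$ and $C$ are finite. After the outcome $y$ is drawn, the next state is sampled from a known kernel $P(x,y)\in\Delta\mathcal X$. The process runs for $N$ steps without resets.

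The following replaces the assumptions on the reward.

**Assumption 1.** For each $\theta\in\mathcal H$ we are given a number $V_\theta$, a policy $\pi_\theta:\mathcal X\to\mathcal A$, and a function $h_\theta:\mathcal X\to[0,B]$. For every $s$, writing $x=(s,\pi_\theta(s))$, the function

$$q_{\theta s}(y):=r(x,y)+\mathrm E_{s'\sim P(x,y)}[h_\theta(s')]-h_\theta(s)$$

is 1-Lipschitz and satisfies

$$\min_{\zeta\in\kappa_\theta(x)}\mathrm E_\zeta[q_{\theta s}]\ge V_\theta.$$

Regret is measured against $NV_\theta$. If $(V_\theta,h_\theta)$ solves the robust average-reward Bellman equation and $\pi_\theta$ is greedy, then $V_\theta$ is the maximin long-run reward. Other Lipschitz constants are handled by rescaling $r$, $V$ and $h$.

**If some $q_{\theta s}$ is not convex, we set $S:=0$.**

A bandit is the case of one state and $B=0$. If the supremum over arms is not attained, we use an arm within $1/N$ of it, which adds at most 1 to the regret.

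## 5 Multiplier UCB

The algorithm is given $N$ and a confidence level $\delta\in(0,1]$. Set

$$M:=4D_Z\log_2(2N),\qquad \iota:=\ln\frac{4N^3}\delta,\qquad \eta:=\min\Big(1,\ 6RM\sqrt{\iota/N}\Big).$$

### 5.1 Multipliers and Coordinates

Fix $\theta$ and $s$, and put $x=(s,\pi_\theta(s))$. Among affine functions $\ell$ that vanish on $K_\theta(x)$ and have $\operatorname{Lip}(\ell)\le1/\eta$, choose one that maximizes

$$\min_{\mathcal D}\,(q_{\theta s}+\ell).$$

Break ties in favor of the smallest Lipschitz constant. The feasible set is compact by (1), so this choice exists.

Call the chosen function $\ell_{\theta s}$ and the optimal value $m_{\theta s}$. Let $z_{\theta s}\in\mathcal D$ minimize $q_{\theta s}+\ell_{\theta s}$. Since $\ell_{\theta s}$ vanishes on $\ker F_{x\theta}$, we can write

$$\ell_{\theta s}=\alpha_{\theta s}F_{x\theta},\qquad \alpha_{\theta s}\in\mathcal W^\star.$$

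Replace $\mathcal Z$ by the span of $\mathcal H$. Choose a basis consisting of elements of $\mathcal H$ with the largest absolute determinant, i.e. a barycentric spanner [15]. By Cramer's rule, all coordinates of every $\theta\in\mathcal H$ lie in $[-1,1]$. Functionals on $\mathcal Z$ are written in the dual basis.

### 5.2 Algorithm

Each cycle follows one optimistic hypothesis. It accumulates a single linear statistic, which has mean zero at the true hypothesis, together with a proxy for its variance.

> **Algorithm 1 (Multiplier UCB).** Start with $\Sigma$ equal to the identity matrix. Repeat the following cycle until $N$ rounds have been played.
>
> 1. Among $\theta\in\mathcal H$ with $\theta^{\mathrm t}\Sigma\theta<M$, choose one whose $V_\theta$ is within $1/N$ of the supremum. If there is none, choose any hypothesis.
> 2. Set $\Phi\leftarrow0\in\mathcal Z^\star$ and $U\leftarrow16\iota/\eta^2$.
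> 3. In the current state $s$, play $\pi_\theta(s)$ and observe $y$. With $x=(s,\pi_\theta(s))$, update
> $$\Phi\leftarrow\Phi+\big(\theta'\mapsto\alpha_{\theta s}F_{x\theta'}y\big),\qquad U\leftarrow U+\operatorname{Lip}(\ell_{\theta s})^2\|y-z_{\theta s}\|^2.$$
> 4. Set $v\leftarrow\Phi/(6R\sqrt{\iota U})$. If $v^{\mathrm t}\Sigma^{-1}v<1$, return to step 3. Otherwise set $\Sigma\leftarrow\Sigma+vv^{\mathrm t}$ and end the cycle.

Neither $S$ nor $\chi$ is an input.

To make the policy measurable, restrict step 1 to a fixed countable set of hypotheses whose pairs $(\theta,V_\theta)$ are dense among all such pairs. The ellipsoid is open, so this does not change the supremum.

## 6 Upper Regret Bounds

**Theorem 6.1.** *Under Assumption 1, Algorithm 1 with $\delta=1/N$ satisfies, for every $\theta\in\mathcal H$,*

$$\mathrm{ERg}_\theta\le500\,N\,\Psi_S(\eta)+(M+2)B+C.$$

*If there is only one state, then for any $\delta$ and any nature policy, with probability at least $1-\delta$,*

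$$\sum_{n=1}^N\big(V_{\theta^*}-r(x_n,y_n)\big)\le500\,N\,\Psi_S(\eta).$$

*Both statements remain true if $R$ and $D_Z$ are replaced throughout by upper bounds, and $S$ by a lower bound.*

The proof is in Appendix B. For $\delta=1/N$ we have $\tau\le\eta\le O(\ln^{3/2}2N)\,\tau$. Proposition 4.1 and (5) therefore give the following.

**Corollary 6.2.** *With $\tau=\min(1,RD_Z/\sqrt N)$,*

$$\mathrm{Rg}^*(D_Z,R,0;N)=O\big(N\chi(\tau)\ln^{3/2}2N\big),$$

$$\mathrm{Rg}^*(D_Z,R,S;N)=O\big(N\Psi_S(\tau)\ln^32N\big).$$

Since $\chi\le2$, the regret is always $\tilde O(RS^{-1}D_Z\sqrt N)$. This already improves both bounds of Section 2.2.

## 7 Lower Regret Bounds

Both theorems hold for every $\mathcal D$. The hard bandits have one scalar constraint and an affine reward that does not depend on the arm. Nature uses a fixed distribution for each arm. The proofs are in Appendix C.

### 7.1 Unrestricted Sine

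**Theorem 7.1.** *For all $D_Z\ge8$, $R\ge2$ and $N\ge1$,*

$$\mathrm{Rg}^*(D_Z,R,0;N)=\Omega\big(N\chi(\tau)\big).$$

Together with Corollary 6.2, this proves (3).

### 7.2 Scaling with $S$

**Theorem 7.2.** *There is an absolute constant $R_0$ such that, for all $R\ge R_0$, $S\in[0,\frac17]$ and $D_Z\ge\max(8,2+\ln N)$,*

$$\mathrm{Rg}^*(D_Z,R,S;N)=\Omega\Big(\frac{N\Psi_S(\tau)}{\ln2N}\Big).$$

Together with Corollary 6.2, this proves (4) in the stated range.

## 8 Special Cases

### 8.1 Learnability

The hard bandit in Theorem 7.1 depends on $N$. When the boundary of $\mathcal D$ contains a segment, one bandit works for every horizon.

**Theorem 8.1.** *If $\mathcal D$ is strictly convex, every linear imprecise bandit over $\mathcal D$ has minimax regret $o(N)$. Otherwise, there is a single bandit over $\mathcal D$, with $D_Z=9$, $D_W=1$ and $R\le2$, whose minimax regret is at least $\chi(0)N/32$ for every $N$.*

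The proof is in Appendix C.2. The second case includes all polytopes. It also includes the moment bodies of [1, Example 4.6] with at least two moments, because $1-t^2$ is nonnegative on $[-1,1]$ and vanishes at both ends.

On the triangle, $\chi(0)=2$ and nature only needs to output vertices. Thus three possible outcomes suffice for regret $N/16$.

### 8.2 Norm Balls

Suppose $\mathcal D$ is the unit ball of a normed space $E$. The modulus of convexity of $E$ is

$$\delta_E(\epsilon):=\min\Big\{1-\big\|\tfrac{y+y'}2\big\|_E\ :\ y,y'\in\mathcal D,\ \|y-y'\|_E\ge\epsilon\Big\}.$$

**Proposition 8.2.** *For $t\in(0,1]$ we have $\delta_E(\chi(t))\le t\chi(t)/2$. Conversely, $\delta_E(\epsilon)\le t\epsilon/4$ implies $\chi(t)\ge\epsilon/2$. For the $p$-norm ball in any dimension at least 2,*

$$\tfrac t4\le\chi(t)\le\tfrac{4t}{p-1}\quad(1<p\le2),\qquad \tfrac12t^{\frac1{p-1}}\le\chi(t)\le4t^{\frac1{p-1}}\quad(2\le p<\infty).$$

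The proof is in Appendix A. For $p\ge2$, $D_Z\ge8$, $R\ge2$ and $N\ge(RD_Z)^2$, it follows that

$$\mathrm{Rg}^*(D_Z,R,0;N)=\tilde\Theta\Big((RD_Z)^{\frac1{p-1}}\,N^{1-\frac1{2p-2}}\Big).$$

Every exponent in $[\frac12,1)$ therefore occurs. On Euclidean balls, tangency costs at most logarithmic factors. For $p>2$, formula (4) has three regimes:

| Sine | Regret, up to logarithms |
|---|---|
| $S\le\tau$ | $N\tau^{1/(p-1)}$ |
| $\tau\le S\le\tau^{1/(p-1)}$ | $N\tau^{p/(p-1)}/S$ |
| $S\ge\tau^{1/(p-1)}$ | $N\tau$ |

### 8.3 Markov Decision Processes

**Example 8.1.** Let $\mathcal X$ be finite with at least three states. Take $\mathcal D=\Delta\mathcal X$ and $P(x,y)=y$, with rewards $r(s,a)\in[0,1]$. This is an MDP whose transitions nature chooses from unknown credal sets $K_\theta(s,a)\cap\Delta\mathcal X$.

Suppose each hypothesis has a solution of the Bellman equation with span at most $B$, where $B\ge1$. Then $q_{\theta s}$ is affine with Lipschitz constant at most $B/2$. After rescaling, Theorem 6.1 gives regret

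$$\tilde O\big(BRS^{-1}D_Z\sqrt N\big)$$

on a single trajectory. The numbers of states, actions and constraints do not appear. Some restriction such as $S>0$ is needed for simplex outcomes in general, by Theorem 8.1.

## 9 Summary

One function of the outcome space, the grazing modulus, determines the cost of tangency in linear imprecise bandits. It gives the minimax rate up to logarithms and identifies the bodies on which every instance is learnable. The upper bounds also hold for decision processes.

Several questions remain open:

- The upper and lower bounds differ by logarithmic factors.
- Theorem 7.2 needs large $R$ and $D_Z\gtrsim\ln N$. We do not know whether (4) is tight for every body when $S>0$ and $D_Z$ is a fixed constant.
- Our lower bounds for decision processes come only from the one-state case.
- Step 1 of Algorithm 1 may be computationally hard. The results of [3] suggest that efficient versions require more structure.

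## References

[1] V. Kosoy. Imprecise multi-armed bandits. arXiv:2405.05673, 2024. Numbering refers to this version.

[2] A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

[3] V. Kosoy and V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.

[4] F. Chen and A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

[5] Y. Tian, Y. Wang, T. Yu and S. Sra. Online learning in unknown Markov games. ICML, 2021.

[6] J. Liu, H. Luo, L. J. Ratliff and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

[7] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[8] A. Ayoub, Z. Jia, C. Szepesvári, M. Wang and L. Yang. Model-based reinforcement learning with value-targeted regression. ICML, 2020.

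[9] Z. Zhang, J. Yang, X. Ji and S. Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. NeurIPS, 2021.

[10] S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 2021.

[11] R. Huang, T. Lattimore, A. György and C. Szepesvári. Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. *JMLR*, 2017.

[12] T. Figiel. On the moduli of convexity and smoothness. *Studia Mathematica*, 1976.

[13] N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics*, 2024.

[14] B. Clarke and A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 1990.

[15] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.

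[16] O. Hanner. On the uniform convexity of $L^p$ and $l^p$. *Arkiv för Matematik*, 1956.

[17] K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.

[18] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

## Appendix A: The Grazing Modulus

The modulus controls how far a minimizer moves when an affine function is perturbed.

**Lemma A.1.** *Let $z$ minimize $\ell$ on $\mathcal D$, and let $z'$ minimize $\ell'$. If $\ell$ is nonconstant and $\operatorname{Lip}(\ell-\ell')\le t\operatorname{Lip}(\ell)$, then $\|z-z'\|\le\chi(t)$.*

*Proof.* Since $\ell'(z')\le\ell'(z)$,

$$\ell(z')-\ell(z)\le(\ell-\ell')(z'-z)\le t\operatorname{Lip}(\ell)\|z'-z\|.$$

Apply Definition 4.1 to $(\ell-\ell(z))/\operatorname{Lip}(\ell)$. ∎

*Proof of Proposition 4.1.* (a) Affine functions modulo constants form a normed space of dimension at least 2. By Auerbach's lemma, there are unit functions $\ell,u$ with $\operatorname{Lip}(a\ell+bu)\ge\max(|a|,|b|)$ for all $a,b$.

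Move $(a,b)$ along the path $(1,0)\to(1,1)\to(-1,1)\to(-1,0)$. This takes $4\lceil1/t\rceil\le8/t$ steps, each changing one coordinate by at most $t$. By Lemma A.1, each step moves a minimizer of $a\ell+bu$ by at most $\chi(t)$. Minimizers of $\ell$ and $-\ell$ are at distance 2. Hence $2\le8\chi(t)/t$.

(b) If $t'>\frac14$, part (a) gives $\chi(t')\le2<8t'\le32(t'/t)\chi(t)$.

Suppose $t'\le\frac14$. Let $y,z,\ell$ attain $d:=\chi(t')$. Choose a unit function $u$ with $u(z)=0$ and $u(y)=d$. For $a\in[0,2t']$ we have $\operatorname{Lip}(\ell-au)\ge\frac12$.

Increase $a$ from $0$ to $2t'$ in $\lceil4t'/t\rceil\le5t'/t$ steps of size at most $t/2$. By Lemma A.1, a minimizer $z'$ of $\ell-2t'u$ satisfies $\|z'-z\|\le5(t'/t)\chi(t)$. On the other hand,

$$-2t'u(z')\le\ell(z')-2t'u(z')\le\ell(y)-2t'u(y)\le-t'd.$$

Therefore $d\le2u(z')\le2\|z'-z\|\le10(t'/t)\chi(t)$. ∎

*Proof of Proposition 8.2.* The distance on $\mathcal D$ is that of $E$. Unit functions with minimum 0 have the form $1-\phi$, where $\phi\in E^\star$ has norm 1.

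If $y,z,1-\phi$ attain $\chi(t)$, then $\|\frac{y+z}2\|_E\ge\phi(\frac{y+z}2)\ge1-t\chi(t)/2$. This is the first claim.

For the converse, let $y,y'$ attain $\delta_E(\epsilon)$. Let $\phi$ be a norming functional of their midpoint and put $\ell=1-\phi$. Then $\ell(y)+\ell(y')=2\delta_E(\epsilon)\le t\epsilon/2$. Given a minimizer $z$ of $\ell$, one of $y,y'$ is at distance at least $\epsilon/2$ from $z$. That point shows $\chi(t)\ge\epsilon/2$.

For $1<p\le2$, we have $\delta_E(\epsilon)\ge(p-1)\epsilon^2/8$ [17]. This gives the upper bound, and Proposition 4.1(a) gives the lower bound.

For $p\ge2$, we have $\delta_E(\epsilon)=1-(1-(\epsilon/2)^p)^{1/p}$ [16]. This lies between $(\epsilon/2)^p/p$ and $(\epsilon/2)^p$. Hence

$$(t/2)^{1/(p-1)}\le\chi(t)\le2(pt)^{1/(p-1)}.$$

Finally, $2^{1/(p-1)}\le p^{1/(p-1)}\le2$. ∎

## Appendix B: Proof of the Upper Bound

The argument has four steps.

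- Capping the multiplier loses at most $2\chi(\eta)$ per round.
- The variance proxy of a round is bounded in terms of its Lagrangian slack.
- The true hypothesis stays in the ellipsoid, and there are at most $M$ cycles.
- The slack enters the regret with a negative sign, which pays for the variance.

In this appendix, $\chi$ abbreviates $\chi(\eta)$ and

$$\Lambda:=\min\Big(\frac1\eta,\frac2S\Big)\le\frac3{S+\eta}.$$

When $S\ge2\eta$, all $q_{\theta s}$ are convex by our convention.

We use the minimax theorem in the following form [18]. A continuous convex-concave function on a product of convex sets has equal inf-sup and sup-inf, provided one of the sets is compact.

**Lemma B.1.** *For all $\theta$ and $s$, we have $\operatorname{Lip}(\ell_{\theta s})\le\Lambda$ and $m_{\theta s}\ge V_\theta-2\eta\Lambda\chi$.*

*Proof.* Write $q=q_{\theta s}$, $x=(s,\pi_\theta(s))$ and $K=K_\theta(x)$. Let $K^\perp$ be the set of affine functions vanishing on $K$. Put

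$$m(\ell):=\min_{\mathcal D}(q+\ell),\qquad \nu:=\min_{\zeta\in\kappa_\theta(x)}\mathrm E_\zeta[q]\ge V_\theta.$$

The minimax theorem on $\Delta\mathcal D\times K^\perp$ gives

$$\nu=\min_{\zeta\in\Delta\mathcal D}\sup_{\ell\in K^\perp}\mathrm E_\zeta[q+\ell]=\sup_{\ell\in K^\perp}m(\ell).\tag{6}$$

**Case 1: $S<2\eta$.** Here $\Lambda=1/\eta$, so it suffices to find a feasible $\ell$ with $m(\ell)\ge\nu-2\chi$. Since $\chi>0$, we can choose $\ell_0\in K^\perp$ with $m(\ell_0)\ge\nu-\chi$. If $\operatorname{Lip}(\ell_0)\le1/\eta$, we are done.

Otherwise, scale $\ell_0$ down to a function $\ell$ with $\operatorname{Lip}(\ell)=1/\eta$. Let $z$ minimize $\ell_0$, and hence $\ell$. As $\ell_0$ vanishes somewhere on $\mathcal D$, we have $\ell_0(z)\le0$. Therefore

$$(q+\ell)(z)\ge(q+\ell_0)(z)\ge\nu-\chi.$$

For any $y\in\mathcal D$,

$$(q+\ell)(y)-(q+\ell)(z)\ge\ell(y)-\ell(z)-\|y-z\|.$$

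If the right side is negative, Definition 4.1 applied to $\eta(\ell-\ell(z))$ gives $\|y-z\|\le\chi$. The right side is thus always at least $-\chi$, and $m(\ell)\ge\nu-2\chi$.

**Case 2: $S\ge2\eta$.** Let $y\in\mathcal D$, and let $p$ be a nearest point of $K^\flat$. As in [1, Lemma A.7], the definition of the sine gives

$$\operatorname{dist}(y,K\cap\mathcal D)\le\|y-p\|+S^{-1}\operatorname{dist}(p,\mathcal D)\le\tfrac2S\operatorname{dist}(y,K^\flat).$$

By the Hahn–Banach theorem, the last expression is the maximum of $\ell(y)$ over $\ell\in K^\perp$ with $\operatorname{Lip}(\ell)\le2/S$. Since $q$ is 1-Lipschitz and $q\ge\nu$ on $K\cap\mathcal D$,

$$\min_{y\in\mathcal D}\ \max_{\ell\in K^\perp,\ \operatorname{Lip}(\ell)\le2/S}(q+\ell)(y)\ge\nu.$$

Because $q$ is convex, we may exchange the minimum and maximum. Thus some $\ell\in K^\perp$ with $\operatorname{Lip}(\ell)\le2/S\le1/\eta$ attains the supremum in (6). It follows that $m_{\theta s}=\nu$. The tie-breaking rule gives $\operatorname{Lip}(\ell_{\theta s})\le2/S=\Lambda$. ∎

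The next lemma relates the variance proxy to the slack.

**Lemma B.2.** *Fix $\theta,s$ and omit them from the notation. For $y\in\mathcal D$, define*

$$e(y):=q(y)+\ell(y)-m\ge0,\qquad w(y):=\operatorname{Lip}(\ell)\,\|y-z\|.$$

*Then*

$$w(y)^2\le(4+128\Lambda\chi)^2+\frac{128\Lambda\chi}\eta\,e(y).$$

*Proof.* Put $\lambda:=\operatorname{Lip}(\ell)\le\Lambda$. We may assume $\lambda>0$.

**Case 1: $S<2\eta$.** Here $\Lambda=1/\eta$. Let $z_0$ minimize $\ell$. We first show that for every $y$, with $d:=\|y-z_0\|$,

$$(\lambda d)^2\le\Big(\frac{64\chi}\eta\Big)^2+\frac{64\chi}{\eta^2}\,e(y).\tag{7}$$

Assume $d>0$ and put $t:=(\ell(y)-\ell(z_0))/(\lambda d)\in[0,1]$. Definition 4.1 and Proposition 4.1(b) give $d\le\chi(t)\le32\chi\max(1,t/\eta)$. As $\lambda\le1/\eta$,

$$\lambda d\le\frac{32\chi}\eta\max(1,\lambda t).$$

This proves (7) when $\lambda t\le2$. When $\lambda t>2$, we have

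$$e(y)\ge e(y)-e(z_0)\ge(\lambda t-1)d\ge\lambda td/2.$$

Then $(\lambda d)^2\le(32\chi/\eta)\,\lambda\cdot\lambda td\le64\chi e(y)/\eta^2$, which again proves (7).

Now apply (7) both to $y$ and to $z$, noting that $e(z)=0$:

$$w(y)^2\le2\lambda^2\|y-z_0\|^2+2\lambda^2\|z-z_0\|^2\le\Big(\frac{128\chi}\eta\Big)^2+\frac{128\chi}{\eta^2}e(y).$$

**Case 2: $S\ge2\eta$.** If $\lambda\le2$, then $w(y)\le4$. Assume $\lambda>2$.

Extend $q$ to a convex 1-Lipschitz function on $\mu^{-1}(1)$ by $p\mapsto\min_{y\in\mathcal D}(q(y)+\|p-y\|)$. The optimality condition at $z$ provides a subgradient $\gamma$ of this extension such that $z$ minimizes $\ell':=\ell+\gamma$ on $\mathcal D$. Since $\operatorname{Lip}(\gamma)\le1$,

$$\operatorname{Lip}(\ell')\ge\lambda/2,\qquad e(y)\ge\ell'(y)-\ell'(z).$$

Assume $d:=\|y-z\|>0$ and put

$$t:=\frac{\ell'(y)-\ell'(z)}{\operatorname{Lip}(\ell')\,d}\le\frac{2e(y)}{\lambda d}.$$

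Then $d\le\chi(t)$. If $t\le\eta$, we get $w(y)\le\Lambda\chi$. Otherwise $d\le32t\chi/\eta$, and so $w(y)^2=\lambda^2d^2\le64\Lambda\chi\,e(y)/\eta$. ∎

Let $\theta_n$ be the hypothesis in use on round $n$. We write $q_n,\ell_n,\alpha_n,m_n,z_n$ for the objects attached to $(\theta_n,s_n)$. They are determined before $y_n$ is drawn. Let $e_n,w_n$ be the quantities of Lemma B.2 at $y_n$. For an interval $I$ of rounds, put

$$\Phi_I(\theta):=\sum_{n\in I}\alpha_nF_{x_n\theta}\,y_n,\qquad U_I:=\frac{16\iota}{\eta^2}+\sum_{n\in I}w_n^2.$$

By (1) and (2), every $\theta\in\mathcal H$ satisfies

$$\|\alpha_nF_{x_n\theta}\|\le2R\operatorname{Lip}(\ell_n)\le2R/\eta.\tag{8}$$

**Lemma B.3.** *With probability at least $1-\delta$, every interval $I\subseteq\{1,\dots,N\}$ satisfies $|\Phi_I(\theta^*)|\le6R\sqrt{\i\!\,\iota U_I}$ with the same normalization as in step 4; that is,*

$$|\Phi_I(\theta^*)|^2\le36R^2\,\iota\,U_I.$$

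*Proof.* Put

$$X_n:=\frac{\alpha_nF_{x_n\theta^*}y_n}{2R},\qquad c_n:=\frac{\alpha_nF_{x_n\theta^*}z_n}{2R}.$$

Given the past, $X_n$ has mean zero and $c_n$ is fixed. By (8), $|X_n-c_n|\le w_n\le2/\eta$.

We have $\exp(a-a^2)\le1+a$ for $a\ge-\frac12$. For $|\beta|\le\eta/4$, apply this with $a=\beta(X_n-c_n)$ to get

$$\mathrm E\big[\exp(\beta X_n-\beta^2w_n^2)\mid\text{past}\big]\le\exp(\beta c_n)(1-\beta c_n)\le1.$$

For fixed $I$ and $\beta$, Markov's inequality now gives $\beta\sum_IX_n\le\beta^2U_I+\iota$, except with probability $\exp(-\iota)$. Take a union bound over all intervals and all $\beta=\pm2^{-j}\eta/4$ with $0\le j\le N$. There are at most $4N^3$ such pairs.

Since $\iota\ge1$, the number $\beta^*:=\sqrt{\iota/U_I}$ lies between $\eta/\sqrt{4N+16}$ and $\eta/4$. Some grid point therefore lies in $[\beta^*/2,\beta^*]$. Using it with both signs gives $|\sum_IX_n|\le3\sqrt{\iota U_I}$. ∎

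**Lemma B.4.** *There are always at most $M$ cycles. On the event of Lemma B.3, $(\theta^*)^{\mathrm t}\Sigma\theta^*<M$ throughout the run.*

*Proof.* The basis vectors belong to $\mathcal H$. By (8) and $U\ge16\iota/\eta^2$, each coordinate of every $v$ in the algorithm has absolute value at most $N$. Thus, after $k\le N$ updates, the diagonal entries of $\Sigma$ are at most $1+N^3$.

Each update multiplies $\det\Sigma$ by $1+v^{\mathrm t}\Sigma^{-1}v\ge2$. Hadamard's inequality gives $2^k\le(1+N^3)^{D_Z}$, and hence $D_Z+k<M$. This bounds the number of cycles.

On the event of Lemma B.3, each added vector satisfies $|v(\theta^*)|\le1$. Therefore $(\theta^*)^{\mathrm t}\Sigma\theta^*\le D_Z+k<M$. ∎

*Proof of Theorem 6.1.* We first show that, on the event of Lemma B.3,

$$\sum_{n=1}^N\big(V_{\theta^*}-q_n(y_n)\big)\le500N\Psi_S(\eta).\tag{9}$$

Lemma B.4 and step 1 give $V_{\theta^*}\le V_{\theta_n}+1/N$. Also, $V_{\theta_n}\le\max q_n\le q_n(y_n)+2$. These inequalities prove (9) when $\eta=1$. We may therefore assume

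$$\eta\sqrt N=6RM\sqrt\iota.\tag{10}$$

Remove the last round of every cycle, including a cycle cut short by the horizon. This leaves at most $M$ nonempty intervals. Let $J$ be their union, and put

$$E:=\sum_{n\in J}e_n,\qquad W:=\sum_{n\in J}w_n^2.$$

At the end of each remaining interval $I$, the test $v^{\mathrm t}\Sigma^{-1}v<1$ succeeded. The hypothesis $\theta$ of that cycle has $\theta^{\mathrm t}\Sigma\theta<M$. By Cauchy–Schwarz,

$$\sum_{n\in I}\ell_n(y_n)=\Phi_I(\theta)\le6R\sqrt{\iota MU_I}.$$

Use $\sqrt{U_I}\le(\sum_Iw_n^2)^{1/2}+4\sqrt\iota/\eta$ and sum over the intervals. Cauchy–Schwarz and (10) give

$$\sum_{n\in J}\ell_n(y_n)\le\eta\sqrt{NW}+4\sqrt{M\iota N}\le\eta\sqrt{NW}+N\eta.$$

By Lemma B.2 and the inequality $\sqrt{aE}\le a/4+E$,

$$\eta\sqrt{NW}\le N\eta(4+128\Lambda\chi)+\sqrt{128N\eta\Lambda\chi E}\le N\eta(4+160\Lambda\chi)+E.$$

On every round,

$$V_{\theta_n}-q_n(y_n)=(V_{\theta_n}-m_n)+\ell_n(y_n)-e_n.$$

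When we sum this identity over $J$, the term $E$ cancels. Lemma B.1 then yields

$$\sum_{n\in J}\big(V_{\theta_n}-q_n(y_n)\big)\le N\eta(5+162\Lambda\chi).$$

The removed rounds and the tolerance in step 1 add at most $2M+1\le N\eta$. Since $\Lambda\le3/(S+\eta)$, we obtain (9).

With one state, $q_n(y_n)=r(x_n,y_n)$, so (9) is the high-probability claim.

In general,

$$\mathrm E[q_n(y_n)]=\mathrm E\big[r(x_n,y_n)+h_{\theta_n}(s_{n+1})-h_{\theta_n}(s_n)\big].$$

The terms involving $h$ telescope within each cycle, so their total is at most $MB$. Each summand of (9) is always at most $C+2B$. For $\delta=1/N$, the failure event therefore contributes at most $C+2B$ in expectation. This proves the bound on expected regret. ∎

## Appendix C: Proofs of the Lower Bounds

In each construction, nature randomizes between the two ends of a chord. The hypothesis hides a point $\vartheta$ of a cube, and the constraint changes with the distance from the arm to $\vartheta$. Near $\vartheta$ it guarantees a higher reward. Far from $\vartheta$, nature satisfies it with an almost fair coin.

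Throughout, put $k:=D_Z-2\ge6$ and

$$\rho(x,\vartheta):=\frac{\|x-\vartheta\|_2^2}{4k},\qquad \rho_0:=\frac{e^{-20}}{18},\qquad c:=\frac{\rho_0^2}{4096},$$

$$\sigma:=c\tau,\qquad \epsilon:=\frac{64\sigma}R,\qquad \lambda:=\frac k{16\sqrt N}.$$

For $R\ge2$, these definitions imply

$$\epsilon\le32c,\qquad 2\epsilon/\rho_0^2\le\lambda.\tag{11}$$

On the cube $Q:=[-1,1]^k$, the function $\rho$ takes values in $[0,1]$. For fixed $x$, it is a linear function of

$$\theta:=(1,\vartheta,\|\vartheta\|_2^2)\in\mathbb R^{D_Z}.$$

Thus, for affine functions $f,g$ on $\mathcal D$, the formula $F_{x\theta}=f+\rho(x,\vartheta)g$ defines a family that is linear in $\theta$.

The Euclidean unit ball has volume at most $(2\pi e/k)^{k/2}$. Hence, for $\vartheta$ uniform on $Q$ and any $x$,

$$\Pr[\rho(x,\vartheta)<a]\le(18a)^{k/2}.\tag{12}$$

At $a=\rho_0$, the right side equals $e^{-10k}$.

### C.1 A Search Lemma

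**Lemma C.1.** *Let $\vartheta$ have a prior $\xi$ on $Q$, and let the arms be points of $Q$. Suppose arm $x$ returns a bit with mean $\frac12+\psi(\rho(x,\vartheta))$, where $\psi:[0,1]\to[-\frac14,\frac14]$ is continuous and is $\lambda$-Lipschitz on $[\rho_0,1]$. Let $\psi_0:\mathbb R\to\mathbb R$ agree with $\psi$ on $[\rho_0,1]$ and extend it continuously by constants. Assume that for every arm $x$,*

$$\xi\big(\rho(x,\vartheta)<\rho_0\big)\le e^{-10k},\qquad \mathrm E_\xi\big[(\psi-\psi_0)^2(\rho(x,\vartheta))\big]\le e^{-8k}\lambda^2/k.$$

*Then every deterministic policy admits a random time $T\le N$ such that*

$$\Pr[T<N]\le\tfrac18,\qquad \mathrm E\,\#\{n\le T:\rho(x_n,\vartheta)<\rho_0\}\le Ne^{-2k}.$$

*Proof.* Let $\mathbb P_\vartheta$ be the law of the observed bits $b_1,\dots,b_N$. For $\vartheta'\in[-2,2]^k$, let $\mathbb Q_{\vartheta'}$ be their law when arm $x$ has mean

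$$\tfrac12+\psi_0\big(\rho(x,\vartheta')-\tfrac1{12}\big).$$

Let $\mathbb Q$ be the uniform mixture of these laws. Define

$$G_n:=\frac{\mathbb P_\vartheta(b_1\dots b_n)}{\mathbb Q(b_1\dots b_n)}.$$

Let $T$ be the first $n$ with $G_n>e^{8k}$, or $N$ if there is none.

The event $n\le T$ implies $G_{n-1}\le e^{8k}$, and $x_n$ depends only on the first $n-1$ bits. Changing measure therefore gives, for every $\phi\ge0$,

$$\mathrm E\big[\phi(x_n,\vartheta)\mathbf 1_{n\le T}\big]\le e^{8k}\sup_x\mathrm E_\xi[\phi(x,\vartheta)].\tag{13}$$

This proves the second conclusion.

For the first, let $\omega$ be uniform on $Q$ and independent of everything else. For fixed $x,\vartheta\in Q$,

$$\rho(x,\vartheta+\omega)-\tfrac1{12}-\rho(x,\vartheta)=\frac1{4k}\sum_i\Big(\omega_i^2-\tfrac13-2(x_i-\vartheta_i)\omega_i\Big).$$

The summands are independent, have mean zero, and have variance below 8. The second moment of this expression is thus at most $1/(2k)$.

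The cube $\vartheta+Q$ occupies a fraction $2^{-k}$ of $[-2,2]^k$. By Jensen's inequality, every bit string $b$ satisfies

$$\ln\mathbb Q(b)\ge-k\ln2+\mathrm E_\omega\ln\mathbb Q_{\vartheta+\omega}(b).$$

For $p,p'\in[\frac14,\frac34]$, the Kullback–Leibler divergence between the Bernoulli laws is at most $(p-p')^2/(p'(1-p'))\le6(p-p')^2$. Given $\vartheta$, the time $T$ is a bounded stopping time. The chain rule, the second-moment bound and (13) give

$$\begin{aligned}\mathrm E\ln G_T&\le k\ln2+12\,\mathrm E\sum_{n\le T}\Big((\psi-\psi_0)^2(\rho(x_n,\vartheta))+\frac{\lambda^2}{2k}\Big)\\&\le k\ln2+\frac{18N\lambda^2}k\le0.8k.\end{aligned}$$

Also, $\mathrm E[(\ln G_T)_-]\le\mathrm E[1/G_T]=1$. Consequently,

$$8k\Pr[T<N]\le\mathrm E[(\ln G_T)_+]\le0.8k+1\le k.\qquad∎$$

Below we bound the regret averaged over a prior. By conditioning on the agent's random seed, it suffices to consider deterministic policies.

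### C.2 Unrestricted Sine

Choose $y_0,y_1\in\mathcal D$ and a unit function $\ell\ge0$ such that

$$d:=\|y_1-y_0\|=\chi(\sigma),\qquad \ell(y_0)=0,\qquad \ell(y_1)=\sigma'd,\quad 0\le\sigma'\le\sigma.\tag{14}$$

Let $\bar y$ be the midpoint of this chord. Choose a unit function $u$ with $u(\bar y)=0$ and $u(y_1)-u(y_0)=d$. Note that $\ell(\mathcal D)=[0,2]$ and $\|u\|\le2$.

*Proof of Theorem 7.1.* Let arms and hidden points range over $Q$, with the uniform prior. Use the reward $r=u$ and the constraint

$$F_{x\theta}:=8\sigma\big(u-\tfrac d8\big)+Au-\ell,\qquad A:=\frac R{64}\,\rho(x,\vartheta).$$

*Nature.* The function $F_{x\theta}$ vanishes at $\bar y+\psi(\rho)(y_1-y_0)$, where

$$\psi(\rho):=\frac{\sigma+\sigma'/2}{8\sigma-\sigma'+R\rho/64}.$$

Directly from this formula,

$$0<\psi(\rho)\le\min\Big(\frac14,\frac{2\epsilon}\rho\Big),\qquad -\frac{2\epsilon}{\rho^2}\le\psi'(\rho)<0.\tag{15}$$

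In particular, every credal set is nonempty. Nature outputs $y_1$ with probability $\frac12+\psi(\rho)$, and $y_0$ otherwise.

*Condition number.* We have $\big|\|F_{x\theta}\|-2\big|\le16\sigma+2A\le\frac16+2A$. If $R\le16$, all these norms lie in $[\frac43,\frac83]$, so their ratio is at most $2\le R$.

Suppose $R>16$. The slope of $F_{x\theta}$ along the chord is $8\sigma+A-\sigma'\ge A$. Hence

$$\tfrac12\le\max\big(A,\tfrac{11}6-2A\big)\le\|F_{x\theta}\|\le\tfrac{13}6+\tfrac R{32}.$$

The ratio is again at most $R$. In both cases $F_{x\theta}\ne0$, so it is onto.

*Search.* Split the event $\rho<\rho_0$ into dyadic ranges. By (12) and $k\ge6$,

$$\mathrm E_\xi\big[\rho^{-2}\mathbf 1_{\rho<\rho_0}\big]\le\sum_{j\ge0}4^{j+1}\rho_0^{-2}\,2^{-jk/2}e^{-10k}\le8\rho_0^{-2}e^{-10k}.$$

Together with (11) and (15), this gives

$$\mathrm E_\xi(\psi-\psi_0)^2\le32\epsilon^2\rho_0^{-2}e^{-10k}\le e^{-8k}\lambda^2/k.$$

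The same two displays show that $\psi$ is $\lambda$-Lipschitz on $[\rho_0,1]$. Lemma C.1 therefore applies. The expected fraction of rounds with $\rho(x_n,\vartheta)<\rho_0$ is at most $\frac18+e^{-2k}\le\frac16$.

*Regret.* On the arm $x=\vartheta$, the constraint reads $8\sigma(u-d/8)=\ell\ge0$. Hence $V_\theta\ge d/8$.

The agent's expected reward on a round is $\psi(\rho)d$. This is always at most $d/4$, and by (11) and (15) it is at most $d/16$ when $\rho\ge\rho_0$. The average regret is therefore at least

$$Nd\Big(\frac18-\frac56\cdot\frac1{16}-\frac16\cdot\frac14\Big)=\frac{Nd}{32}.\tag{16}$$

Finally, Proposition 4.1(b) gives $d=\chi(c\tau)\ge c\,\chi(\tau)/32$. ∎

*Proof of Theorem 8.1.* For a fixed bandit and $\delta=1/N$, we have $\eta\to0$ as $N\to\infty$. If $\mathcal D$ is strictly convex, then $\chi(\eta)\to0$, and Theorem 6.1 gives regret $o(N)$.

Otherwise, use the preceding construction with $k=6$, $R=2$, and a chord with $\sigma'=0$ and length $d=\chi(0)$. The derivation of (16) did not use maximality of the chord, so this one chord works for every $N$.

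Append $\sigma\in[0,c]$ to $\theta$ as a ninth coordinate. The hypothesis set remains compact and $F$ remains linear in $\theta$. All norms $\|F_{x\theta}\|$ still lie in $[\frac43,\frac83]$. When $\sigma=0$, every constraint vanishes at $\bar y$, so the credal sets remain nonempty.

For each $N$, this bandit contains the hard family for horizon $N$. Now apply (16). ∎

### C.3 Prescribed Sine

We need a way to bound the sine of a hyperplane from below.

**Lemma C.2.** *Suppose the affine function $f$ takes both signs on $\mathcal D$. Put*

$$\gamma:=\operatorname{Lip}(f)\,\max_{\pm}\frac{\operatorname{diam}(\mathcal D\cap\{\pm f\ge0\})}{\max_{\mathcal D}(\pm f)}.$$

*Then $\ker f$ has sine at least $1/(1+\gamma)$.*

*Proof.* Let $p\in(\ker f)^\flat\setminus\mathcal D$, and let $y$ be a nearest point of $\mathcal D$. By symmetry, assume $f(y)\le0$. The segment from $y$ to a maximizer $y^+$ of $f$ meets $\ker f$ at a point $y'$, and

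$$\|y-y'\|=\frac{|f(y)|}{f(y^+)}\|y'-y^+\|\le\frac{\gamma|f(y)|}{\operatorname{Lip}(f)}\le\gamma\|p-y\|.$$

Thus $\|p-y'\|\le(1+\gamma)\operatorname{dist}(p,\mathcal D)$. ∎

Assume the hypotheses of Theorem 7.2, with $R_0:=96/\rho_0$. The next lemma lists the geometric data needed for a hard instance.

**Lemma C.3.** *Let $[y_0,y_1]$ be any chord, with length $d>0$ and midpoint $\bar y$. Suppose affine functions $f,g,r$ and a number $\Gamma\ge\sigma d$ satisfy:*

1. *$g(\bar y)=0$, $g(\mathcal D)=[-1,1]$, and $g(y_1)-g(y_0)\ge d/8$.*
2. *$1\le\|f\|\le3$, $|f(\bar y)|\le\sigma d$, and $\ker f$ meets $\mathcal D$ with sine at least $S$.*
3. *$r$ is a unit function, $r(\bar y)=0$, and $r\ge\Gamma$ on $\mathcal D\cap\ker f$.*

*Then $\mathrm{Rg}^*(D_Z,R,S;N)\ge\Gamma N/2$.*

*Proof.* Take a maximal subset of $Q$ whose distinct points satisfy $\rho\ge\rho_0$. By (12), it has at least $e^{10k}$ points. Let arms and hidden points range over this set, with the uniform prior. Use the reward $r$ and the constraint

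$$F_{x\theta}:=f+Ag,\qquad A:=\tfrac R2\rho(x,\vartheta).$$

If $x=\vartheta$, the constraint is $f$. Otherwise $A\ge48$, and

$$\max_{\mathcal D}(\pm F_{x\theta})\ge A/2,\qquad \operatorname{Lip}(F_{x\theta})\le3A/2.$$

Lemma C.2 then gives sine at least $\frac17\ge S$. All norms $\|F_{x\theta}\|$ lie in $[1,R/2+3]$, so the condition number is at most $R$.

Put $a:=f(y_1)-f(y_0)$ and $b:=g(y_1)-g(y_0)$. For $\rho\in[\rho_0,1]$ we have $|a|\le3d\le Ab/2$. The constraint vanishes at $\bar y+\psi(\rho)(y_1-y_0)$, where

$$\psi(\rho):=-\frac{f(\bar y)}{a+Ab},\qquad |\psi|\le\frac\sigma3,\qquad |\psi'|\le\frac{8\sigma d}{R\rho^2b}\le\frac\epsilon{\rho^2}\le\lambda.$$

For $x\ne\vartheta$, nature outputs $y_1$ with probability $\frac12+\psi(\rho)$, and $y_0$ otherwise. The expected reward is at most $\sigma d/3\le\Gamma/3$, whereas $V_\theta\ge\Gamma$. For $x=\vartheta$, nature outputs a minimizer of $r$ on $\mathcal D\cap\ker f$. Such a round has nonnegative regret.

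Until the agent first selects $\vartheta$, the interaction coincides with that of Lemma C.1 with $\psi$ extended by a constant below $\rho_0$. For this extension, $\psi=\psi_0$ on $[0,1]$. Since $N\le e^k$, the probability of ever selecting $\vartheta$ is at most $\frac18+Ne^{-2k}\le\frac16$.

The average regret is therefore at least $\frac56\cdot\frac23\Gamma N\ge\Gamma N/2$. ∎

*Proof of Theorem 7.2.* We apply Lemma C.3 once for each term of $\Psi_S$.

**The first term.** Take any affine $g$ with $g(\mathcal D)=[-1,1]$, and a chord from a minimizer of $g$ to a maximizer. Its length is 2. Set

$$f:=g-2\sigma,\qquad r:=g,\qquad \Gamma:=2\sigma.$$

By Lemma C.2, $\ker f$ has sine at least $\frac17$. The other conditions are immediate. Hence

$$\mathrm{Rg}^*\ge\sigma N.\tag{17}$$

**The second term.** Use the chord (14), with its functions $\ell$ and $u$. Put

$$s:=\max(S,\sigma),\qquad L:=\lceil\log_2(4/d)\rceil.$$

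We will show that

$$\mathrm{Rg}^*\ge\frac{N\sigma d}{64sL}.\tag{18}$$

If $32sL>1$, this follows from (17), because $d\le2$. Assume $32sL\le1$.

*Construction of $g$.* Consider $g_\beta:=u+\beta(\ell-\ell(\bar y))$. We have $\|u\|\le2$, $\ell(\mathcal D)=[0,2]$ and $0\le\ell(\bar y)\le\sigma$. The continuous function $\beta\mapsto\max g_\beta+\min g_\beta$ is thus at least $2-6\sigma$ at $\beta=3$, and at most $6\sigma-2$ at $\beta=-3$.

Choose $\beta\in[-3,3]$ where it vanishes. Then

$$\operatorname{Lip}(g_\beta)\le4,\qquad g_\beta(y_1)-g_\beta(y_0)\ge(1-3\sigma)d\ge d/2.$$

So $g:=g_\beta/\operatorname{Lip}(g_\beta)$ satisfies condition 1.

*Construction of $f$ and $r$.* We tilt the supporting hyperplane in a direction that makes its cap deep relative to its diameter. For $j=0,\dots,L$, define

$$d_j:=\max\big\{\|y-\bar y\|\ :\ y\in\mathcal D,\ \ell(y)\le16sj\,\|y-\bar y\|\big\}.$$

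The point $y_0$ is always admissible, so $d/2\le d_j\le2$. By the choice of $L$, some $j<L$ satisfies $d_{j+1}\le2d_j$.

Let $y^+$ attain $d_j$. Choose a unit function $r$ with $r(\bar y)=0$ and $r(y^+)=d_j$. Set

$$t:=16s(j+1)\le\tfrac12,\qquad f:=tr-\ell-\frac{\sigma d}2.$$

Then $|f(\bar y)|\le\sigma d$ and $\operatorname{Lip}(f)\le\frac32$. Moreover,

$$f(y^+)\ge16sd_j-\sigma d_j\ge15sd_j,\qquad \min_{\mathcal D}f\le2t-2\le-1.$$

In particular, $f$ takes both signs, and $1\le\|f\|\le3$.

If $f(y)\ge0$, then $\ell(y)\le t\|y-\bar y\|$. The cap $\mathcal D\cap\{f\ge0\}$ therefore has diameter at most $2d_{j+1}\le4d_j$. In Lemma C.2 we obtain

$$\gamma\le\max\Big(\frac2{5s},\,3\Big).$$

Since $s\le\frac17$, the sine of $\ker f$ is at least $s\ge S$. This proves condition 2.

On $\mathcal D\cap\ker f$ we have $tr=\ell+\sigma d/2\ge\sigma d/2$. Condition 3 therefore holds with

$$\Gamma:=\frac{\sigma d}{32sL}\ge\sigma d.$$

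Lemma C.3 now gives (18).

Finally, $\sigma=c\tau$, $d\ge c\chi(\tau)/32$ and $s\le S+\tau$. Also $d\ge\sigma/4\ge c/(4\sqrt N)$, so $L=O(\ln2N)$. Combining (17) and (18),

$$\mathrm{Rg}^*(D_Z,R,S;N)=\Omega\left(\frac{N\tau}{\ln2N}\Big(1+\frac{\chi(\tau)}{S+\tau}\Big)\right).\qquad∎$$
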